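# Nearly Linear Support Selection by Homotopy Networks with an Auxiliary Matrix

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many atoms a homotopy ReLU network can select without ever activating a wrong one. The network computes a positive sparse code in a redundant dictionary $D$ of $\mathbb R^d$, with an auxiliary matrix $W$. Known guarantees require a small mutual coherence between $W$ and $D$, which limits the support size to $O(\sqrt d)$. We construct pairs of large mutual coherence for which the same support inclusion and the same Euclidean error bound hold for all positive codes of size $d^{1-O(1/\log\log d)}$. For a fixed redundancy of at least 8, we prove that this is optimal over all dictionaries and auxiliary matrices, up to the constant in the exponent. More generally, if the constant of the error bound is $\Lambda$, with $2\le\Lambda\le \mathrm e^{c\sqrt{\log d}}$, the largest support size is $d^{1-\Theta(1/\log(\Lambda\log d))}$.

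## 1 Introduction

Unrolled sparse coding networks are among the few deep architectures whose hidden layers have a precise interpretation. Zarka, Thiry, Angles and Mallat (2020) classify ImageNet with one such network, a generalized Iterative Soft Thresholding Continuation (ISTC). It has a dictionary $D$, an auxiliary matrix $W$, and exponentially decreasing ReLU biases. They prove that every layer activates only atoms of the true code, and that the error decays exponentially, if the support size $s$ and the mutual coherence $\widetilde\mu$ of $W$ and $D$ satisfy $s\widetilde\mu<1/2$. Their most accurate network learns $W$ freely and has $s\widetilde\mu\approx300$. This raises the question of what a free auxiliary matrix can do for positive codes, apart from reducing coherence. We answer it by finding the largest support size for which these two conclusions can hold.

The absence of false activations underlies the analyses of ISTC (Jiao et al., 2017), LISTA (Chen et al., 2018) and ALISTA (Liu et al., 2019). They all assume $s\widetilde\mu=O(1)$, and hence $s=O(\sqrt d)$ by the bound of Welch (1974). The same square root limits worst-case decoding by a single layer (Garg et al., 2026; Ivanitskiy et al., 2026). It also limits the linear programming certificates of Juditsky et al. (2011), which use both an auxiliary matrix and sign constraints.

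Other decoders recover positive codes of size proportional to $d$. They include $\ell^1$ minimization (Donoho & Tanner, 2005) and message passing on hash tables (Lu et al., 2008; Chandar et al., 2010). Message passing is the closest to our construction. It alternates upper and lower bounds on each coefficient, by taking minima and maxima over tables. An ISTC layer has only one fixed linear operator and one ReLU per atom. We show that minima and maxima can be replaced by averages, and we determine the unavoidable cost of this architecture. Our contributions are the following:

- A dictionary and an auxiliary matrix for which ISTC converges exponentially, without false activations, on all positive codes of size $d^{1-o(1)}$. The result is stable to noise.
- A matching upper bound, valid for all pairs $(D,W)$, which gives the trade-off between support size and error constant.

Section 2 defines the problem. Section 3 gives the construction and Section 4 establishes its optimality. Proofs are in Appendix A.

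## 2 Selective Homotopy Networks

Vector norms are Euclidean and matrix norms are spectral, unless indicated. Inequalities between vectors or matrices are entrywise. We write $\mathbf 1_S$ for the indicator of $S$, $\delta_j$ for a coordinate vector, and $B_S$ for the principal submatrix of $B$ indexed by $S$.

Let $D,W\in\mathbb R^{d\times p}$ have columns normalized by $\|D_m\|=1$ and $W_m^\top D_m=1$. The redundancy is $K=p/d>1$. Given a rate $\gamma>1$ and an input $\beta$, the generalized ISTC network computes $\alpha_0=0$ and

$$\alpha_n=\rho\big(\alpha_{n-1}+W^\top(\beta-D\alpha_{n-1})-\lambda_n\big),\qquad \lambda_n=\lambda_{\max}\gamma^{-n},\tag{1}$$

where $\rho(a)=\max(a,0)$.

**Definition 2.1.** Let $\Lambda\ge1$. The pair $(D,W)$ is *$(s,\Lambda)$-selective* if, for every $\alpha^0\ge0$ whose support $S$ has size at most $s$, for $\beta=D\alpha^0$ and every $\lambda_{\max}\ge\|W^\top\beta\|_\infty$,

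$$\operatorname{supp}(\alpha_n)\subset S\quad\text{and}\quad\|\alpha_n-\alpha^0\|\le\Lambda\sqrt{|S|}\,\lambda_n\qquad\text{for all }n\ge0.\tag{2}$$

For given $K$ and $\gamma$, we write $s^*(d,\Lambda)$ for the largest $s$ achieved by some pair.

Exact recovery forces any $s$ atoms to be linearly independent, so $s^*\le d$. Let $\widetilde\mu=\max_{m\ne m'}|W_m^\top D_{m'}|$. If $2\gamma\widetilde\mu s<1$, Zarka et al. prove the support inclusion together with $\|\alpha_n-\alpha^0\|_\infty\le2\lambda_n$. Such a pair is therefore $(s,2)$-selective.

Definition 2.1 bounds the root mean square error over the support rather than the maximum error. Proposition 4.1 shows that this distinction is needed to go beyond $\sqrt d$. In both cases, the support is exactly identified after a number of layers that is logarithmic in $\Lambda s\lambda_{\max}/\min_{m\in S}\alpha^0(m)$.

## 3 Monotone Networks with Hashing Dictionaries

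A ReLU is not activated by negative interference, however large. We thus choose $W$ to control the signs of the off-diagonal entries of $W^\top D$, as opposed to their amplitudes.

### 3.1 Monotone networks

We call the network *monotone* if $B=I-W^\top D\ge0$.

**Proposition 3.1.** *Consider a monotone network. Let $\beta=D\alpha^0+\xi$, where $\alpha^0\ge0$ has support $S$, and let $\lambda_{\max}\ge\|W^\top\beta\|_\infty$. Suppose that $G_S=\sum_{k\ge0}(\gamma B_S)^k$ converges. If $0\le\eta\le1$ and $\|W^\top\xi\|_\infty\le\eta\lambda_n$, then*

$$0\le\alpha_n\le\alpha^0\qquad\text{and}\qquad\|\alpha_n-\alpha^0\|\le(1+\eta)\,\|G_S\mathbf 1\|\,\lambda_n .$$

**Variational interpretation.** Zarka et al. observe that their network with $W\ne D$ does not minimize the $\ell^1$ Lagrangian. A monotone network solves another $\ell^1$ problem, a one-sided version of the Dantzig selector (Candès & Tao, 2007):

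$$\min\|\alpha\|_1\quad\text{subject to}\quad\alpha\ge0,\quad W^\top(\beta-D\alpha)\le\lambda_*\mathbf 1 .\tag{3}$$

Indeed, replace $\lambda_n$ by $\max(\lambda_n,\lambda_*)$. The layer map $\alpha\mapsto\rho(B\alpha+W^\top\beta-\lambda)$ is nondecreasing in $\alpha$ and nonincreasing in $\lambda$. The iterates therefore increase and remain below every feasible point. If (3) is feasible, they converge to a fixed point, which is its smallest feasible point. This is the classical least element property (Cottle & Veinott, 1972).

### 3.2 Hashing dictionaries

We need a nonnegative matrix $B$ which has the eigenvalue $1$ with multiplicity at least $p-d$, but whose principal submatrices of size $s$ have spectral radius below $1/\gamma$.

**Construction.** Let $h$ be an integer and $t=\lceil d^{1/h}\rceil$. Define harmonic weights

$$w_a=\frac1{aL}\quad\text{for integers } t<a\le t^2,\qquad L=\sum_{t<a\le t^2}\frac1a .$$

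For each color $c\in\{1,2\}$ and each $a$, create a table of $q_a=\lfloor dw_a/2\rfloor$ buckets. Each atom is assigned to one bucket of each table, uniformly and independently. A bucket $b$ inherits the weight $w_b=w_a$ of its table.

Let $H_c$ have one row for each bucket of color $c$, with $H_c(b,m)=\sqrt{w_b}$ if atom $m$ is assigned to $b$, and $0$ otherwise. Its columns have unit norm, so $E_c=H_c^\top H_c-I$ is nonnegative with zero diagonal. Set

$$D=\frac1{\sqrt2}\begin{pmatrix}H_1\\H_2\end{pmatrix},\qquad\widetilde W=\sqrt2\begin{pmatrix}H_1\\-H_2E_1\end{pmatrix},$$

padded with zero rows up to dimension $d$. Then

$$\widetilde W^\top D=(I+E_1)-E_1(I+E_2)=I-P,\qquad P=E_1E_2\ge0.\tag{4}$$

We normalize by $W_m=\widetilde W_m/(1-P_{mm})$.

As in a count-min sketch (Cormode & Muthukrishnan, 2005), the tables of color 2 overestimate a positive code. The tables of color 1 overestimate the resulting excess. Subtracting the second estimate from the first gives the linear underestimate (4).

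**Theorem 3.1.** *Let $\gamma>1$, $K=p/d>1$ and $A=24K\sqrt{2\gamma}$. Suppose that*

$$60\le h\le\sqrt{\frac{\log d}{5\log A}} .$$

*With probability tending to $1$ as $d\to\infty$, the pair $(D,W)$ is monotone, satisfies $\max_m\|W_m\|=O(K^{3/2})$, and is $(s,\Lambda)$-selective with*

$$s=\lfloor d^{1-30/h}\rfloor,\qquad\Lambda=1+\frac{A^{3h}}{\sqrt{\log d}} .$$

*For $\beta=D\alpha^0+\xi$, property (2) holds with $2\Lambda$ in place of $\Lambda$, as long as $\lambda_n\ge\|W^\top\xi\|_\infty$.*

For fixed $K$ and $\gamma$, taking $h$ to be a small multiple of $\log\log d$ gives $\Lambda\le2$. The largest admissible $h$ gives $s=d\,\mathrm e^{-O(\sqrt{\log d})}$. Growing redundancies $K=d^{o(1)}$ still allow $s=d^{1-o(1)}$ with $\Lambda=d^{o(1)}$.

**Why the errors decay.** Powers of $P$ sum over walks in the graph which joins atoms to their buckets. These walks never backtrack, because colors alternate. Non-backtracking walks in small subgraphs of expanders were studied with spectral methods by Hsieh et al. (2024). Here we use the fact that each small subgraph is the union of a forest and a matching. Inside the forest, a walk goes up and then down, which amplifies errors by at most $A^{O(h)}$. To go up again it must cross the matching, which attenuates errors by a much larger factor. The harmonic weights provide the additional gain $1/\sqrt{\log d}$ in $\Lambda$.

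**Role of the auxiliary matrix.** Nonzero entries of $P$ are at least $t^{-6}$, so $\widetilde\mu\ge d^{-O(1/h)}$. This $W$ is therefore very different from the incoherent matrices sought by ALISTA. Nor can it be replaced by $D$. Each row of $D^\top D$ has at most $t^6$ nonzero entries, and the Cauchy–Schwarz inequality in each table shows that the average row sum is at least $t^2$. By Lemma A.3(d), for fixed $\gamma$ and large $d$, the pair $(D,D)$ is not selective at $s=t^6=d^{O(1/h)}$, for any $\Lambda$.

## 4 Optimal Support Size

The loss in the exponent of Theorem 3.1 is not due to hashing or to monotonicity. The next theorem applies to arbitrary pairs and uses only noiseless inputs.

**Theorem 4.1.** *For each $\gamma>1$ there is a constant $C_\gamma$ such that every $(s,\Lambda)$-selective pair with $d\ge3$ and $p\ge8d$ satisfies*

$$\log(\Lambda\log d)\,\log\frac{2\Lambda d}{s}\ \ge\ \frac{\log d}{C_\gamma}.\tag{5}$$

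The proof first shows that every selective network becomes nearly monotone after a row transformation. This is an approximate version of the link between monotone pivoting and hidden Minkowski matrices in linear complementarity (Pang & Chandrasekaran, 1985; Morris & Lawrence, 1988). The low rank of $W^\top D$ then produces a tree of atoms along which errors grow exponentially with depth. If $s$ is too large, a deep tree fits inside one support.

**Corollary 4.1.** *Fix $\gamma>1$ and an integer $K\ge8$. There are $c,C>0$ such that, for large $d$ and $2\le\Lambda\le \mathrm e^{c\sqrt{\log d}}$,*

$$d^{\,1-C/\log(\Lambda\log d)}\ \le\ s^*(d,\Lambda)\ \le\ d^{\,1-c/\log(\Lambda\log d)} .$$

*In particular $s^*(d,2)=d^{1-\Theta(1/\log\log d)}$. With no restriction on the error constant,*

$$\sup_{\Lambda\ge1}\frac{s^*(d,\Lambda)}{\Lambda}=d\,\mathrm e^{-\Theta(\sqrt{\log d})}.$$

If every coordinate of the error must be $O(\lambda_n)$, the order $\sqrt d$ cannot be exceeded once the redundancy is above a constant.

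**Proposition 4.1.** *Suppose that an $(s,\Lambda)$-selective pair also satisfies $\|\alpha_n-\alpha^0\|_\infty\le\Lambda\lambda_n$ in Definition 2.1. Let $\Lambda'=5\Lambda^2\gamma/(\gamma-1)$. If $p\ge2\Lambda'^2d$, then $s\le1+\Lambda'\sqrt{2d}$.*

Large supports thus require a few coefficients to lag well behind the threshold, although the average error remains comparable to it.

These results are asymptotic. The constants of Theorem 3.1 require dimensions far above those of scattering networks, and we make no claim about matrices learned on ImageNet.

## 5 Conclusion

With an auxiliary matrix and ReLU non-linearities, a homotopy network can select supports of nearly linear size without false activations. This is achieved by making all interferences negative and preventing them from backtracking. The resulting trade-off between support size and error constant is optimal among all ISTC networks, in the range of Corollary 4.1. It remains open whether larger error constants allow supports proportional to $d$, and whether a deterministic dictionary can match the random one.

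## A Appendix

### A.1 Proof of Proposition 3.1

The error $r_n=\alpha^0-\alpha_n$ satisfies $r_0=\alpha^0$ and

$$r_n=\min\big(\alpha^0,\ Br_{n-1}+\lambda_n\mathbf 1-W^\top\xi\big).$$

Since $B\ge0$, induction gives $0\le r_n\le\alpha^0$ as long as $\|W^\top\xi\|_\infty\le\eta\lambda_n$. We may thus restrict all vectors to $S$.

We now prove that $r_n\le(1+\eta)\lambda_nG_S\mathbf 1$. For $n=0$, we have

$$(I-B_S)r_0=(W^\top\beta-W^\top\xi)_S\le(1+\eta)\lambda_0\mathbf 1,$$

and the claim follows from $0\le(I-B_S)^{-1}\le G_S$. If it holds for $n-1$, then

$$r_n\le(1+\eta)\lambda_n(\gamma B_SG_S+I)\mathbf 1=(1+\eta)\lambda_nG_S\mathbf 1.\qquad\blacksquare$$

### A.2 Proof of Theorem 3.1

Set $\kappa=24K$, $\theta=(2\gamma)^{1/4}$ and $\Delta=t^3$, so that $A=\theta^2\kappa>33$. The assumption on $h$ gives $t\ge d^{1/h}\ge A^{5h}$ and $t\ge \mathrm e^{\sqrt{\log d}}$. It follows that

$$1\le\tfrac12\log t\le L\le\log t,\qquad \kappa t^2L\le\Delta,\qquad\Delta^9\le d^{30/h}\le\sqrt d .$$

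In particular $q_a\ge dw_a/4$, and $q:=\min_aq_a\ge6p/\Delta$.

Let $\Gamma$ be the bipartite graph joining each atom to its buckets. It has at most $2p$ vertices. An edge incident to a bucket $b$ is given the weight $\sqrt{w_b}$. The weight of a walk is the product of its edge weights.

**Lemma A.1.** *With probability tending to $1$:*

1. *Every bucket satisfies $w_b\deg(b)\le\kappa$. Hence all degrees are at most $\Delta$, and the squared edge weights at each vertex sum to at most $\kappa$.*
2. *The edges of every subgraph with at most $3d/\Delta^7$ vertices can be partitioned into a forest and a matching.*

*Proof.* The degree of $b$ is a binomial variable $X$ of mean at most $4K/w_b$. The Chernoff bound gives $\Pr(X\ge u)\le2^{-u}$ for $u\ge6\,\mathbb EX$. So item 1 fails with probability at most $d2^{-t}\to0$.

Any $\nu$ given edges are all present with probability at most $q^{-\nu}$. Let $1\le k\le3d/\Delta^7$, so that $2k/q\le\Delta^{-6}$. The probability that some $k$ vertices span at least $\nu=\lceil6k/5\rceil$ edges is at most

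$$\binom{2p}k\binom{k(k-1)/2}{\nu}q^{-\nu}\le\Big(\frac{2\mathrm ep}k\Big)^k\Big(\frac{2k}q\Big)^{6k/5}=\Big[\frac{4\mathrm ep}q\Big(\frac{2k}q\Big)^{1/5}\Big]^k\le(2\Delta^{-1/5})^k .$$

The sum over $k$ tends to $0$. We may thus assume that every subgraph with $k\le3d/\Delta^7$ vertices has fewer than $6k/5$ edges.

The decomposition follows from a standard reduction (see Montassier et al., 2012, for stronger results). Such a subgraph has a vertex of degree at most 1, or two adjacent vertices of degree 2. Otherwise, with $\nu$ edges and $n_2$ vertices of degree 2, we would have $\nu\ge2n_2$ and $2\nu\ge3k-n_2$, hence $\nu\ge6k/5$.

Remove this vertex or this pair, and decompose the rest by induction. For a pair, put their common edge in the matching. Every other removed edge attaches a new leaf to the forest. $\blacksquare$

We assume from now on that the conclusions of Lemma A.1 hold.

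**Lemma A.2.** *If $S$ is a set of at most $d/\Delta^9$ atoms, then*

$$\Big\|\sum_{k\ge0}(2\gamma P_S)^k\Big\|\le18A^{2h}\qquad\text{and}\qquad\|P_S\mathbf 1\|\le76\,\kappa^{3/2}\sqrt{|S|/L}.$$

*Proof.* Let $\Gamma_S$ be the subgraph induced by the vertices at distance at most 2 from $S$. It has at most $3|S|\Delta^2\le3d/\Delta^7$ vertices. Decompose it into a forest and a matching, and root each tree. Let $U_{xy}$ be the weight of the edge $xy$ if $y$ is the parent of $x$, and $0$ otherwise. Let $J$ be the weighted adjacency matrix of the matching. Since $w_b\le1/t$, we have $\|J\|\le t^{-1/2}$.

An entry of $P_S^k$ is a sum of weights of distinct walks of length $4k$ in $\Gamma_S$. Along these walks, consecutive atoms differ because $E_c$ has zero diagonal, and consecutive buckets have different colors. They are therefore non-backtracking. In particular, a step from a parent to its child is never immediately followed by a step to a parent.

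*First bound.* Between two matching edges, a walk goes up and then down in the forest. Setting $V=\sum_{j\ge0}\theta^jU^j$, we see that $\sum_k(2\gamma P_S)^k$ is bounded entrywise by the restriction to $S$ of

$$\sum_{k\ge0}VV^\top\big(\theta JVV^\top\big)^k.\tag{6}$$

Each row of $U^j$ has at most one nonzero entry, so $\|U^j\|$ is its largest column norm. A column lists the descendants of a vertex at depth $j$, and there are at most $d\le t^h$ of them. Hence

$$\|U^j\|^2\le\min(\kappa^j,\ t^{h-j}).$$

For $j\le2h$ this gives $\theta^j\|U^j\|\le A^{j/2}$. For $j>2h$ it gives $\theta^j\|U^j\|\le(2\gamma/t)^{j/4}\le2^{-j}$. So $\|V\|\le3A^h$. Since $t\ge A^{5h}$,

$$\|\theta JVV^\top\|\le9\theta A^{2h}t^{-1/2}\le1/2 .$$

The series (6) thus converges, with norm at most $18A^{2h}$.

*Second bound.* The vector $P_S\mathbf 1$ is bounded by the restriction to $S$ of $\sum_ZZ\mathbf 1_S$, where $Z$ runs over products of four factors among $U,U^\top,J$ with no consecutive factors $U^\top U$. There are three cases.

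- At most 65 products contain $J$. Each has norm at most $\kappa^{3/2}t^{-1/2}$.

- Two products are $U^4$ and $U^3U^\top$. The matrix $U$ multiplies sup norms by at most $(tL)^{-1/2}$, and $\|U^\top\mathbf 1_S\|_\infty\le\max_b\kappa/\sqrt{w_b}=\kappa t\sqrt L$. Both products thus satisfy $\|Z\mathbf 1_S\|_\infty\le\kappa t^{-1/2}$.

- The three remaining products end with $(U^\top)^2$. They satisfy $\|Z\mathbf 1_S\|\le\kappa\|y\|$, where $y=(U^\top)^2\mathbf 1_S$.

The vector $y$ is supported on atoms, and $y_m=\sum_bw_bn_b$, where $b$ runs over the children of $m$ and $n_b$ counts the children of $b$ in $S$. Let $n(m)=\sum_bn_b$. Each term $w_bn_b$ is at most $\kappa$. For any $u>0$, at most $2u$ of these buckets belong to tables of index $a\le u$, and the others have $w_b\le1/(uL)$. Therefore

$$y_m\le\inf_{u>0}\Big(2\kappa u+\frac{n(m)}{uL}\Big)=\sqrt{\frac{8\kappa\,n(m)}L}.$$

Since $\sum_mn(m)\le|S|$, we get $\|y\|^2\le8\kappa|S|/L$. Adding the three cases proves the bound, because $L\le t$ and $67+3\sqrt8<76$. $\blacksquare$

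We can now prove the theorem. The convergence in Lemma A.2 for $S=\{m\}$ gives $P_{mm}<1/2$. So $W$ is well defined and, by (4), $0\le B\le2P$.

Let $|S|\le d^{1-30/h}\le d/\Delta^9$. Then $\|G_S\|\le18A^{2h}$. Since $G_S\mathbf 1=\mathbf 1+\gamma G_SB_S\mathbf 1$ and $L\ge(\log d)/(2h)$,

$$\frac{\|G_S\mathbf 1\|}{\sqrt{|S|}}\le1+2736\,\gamma\kappa^{3/2}\sqrt{2h}\,\frac{A^{2h}}{\sqrt{\log d}}\le1+\frac{A^{3h}}{\sqrt{\log d}} .$$

The last step uses $2736\sqrt2\le A^3$, $\gamma\kappa^{3/2}\le A^2$ and $\sqrt h\le A^{h-5}$. Proposition 3.1 with $\eta=0$ gives selectivity, and with $\eta=1$ it gives the noisy statement.

Finally, the ball of radius 3 around an atom $m$ has at most $4\Delta^3\le3d/\Delta^7$ vertices. Its weighted adjacency matrix has the form $U+U^\top+J$, of norm at most $3\sqrt\kappa$. The entries of $H_2E_1\delta_m$ are sums over walks of length 3 from $m$, so $\|H_2E_1\delta_m\|\le27\kappa^{3/2}$. Hence $\|W_m\|\le2\|\widetilde W_m\|\le77\kappa^{3/2}$. $\blacksquare$

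### A.3 Proof of Theorem 4.1

Let $M=W^\top D$, $g=\gamma/(\gamma-1)$ and $f(x)=\max_i(Mx)_i$. Constants $C$ depend only on $\gamma$.

**Lemma A.3.** *Let $(D,W)$ be $(s,\Lambda)$-selective with $s\ge2$. Let $x\ge0$ have support $S$, with $1\le|S|\le s$. Then:*

- *(a) $\|x\|\le\Lambda\sqrt{|S|}\,f(x)$.*
- *(b) $(Mx)_j\le f(x)/\gamma$ for $j\notin S$. In particular, the maximum $f(x)$ is attained in $S$.*
- *(c) $-3\Lambda\le M_{ij}\le1$ for all $i,j$.*
- *(d) $f(\mathbf 1_S)\le g$. Thus at most $s$ entries of a row of $M$ always sum to at most $g$.*
- *(e) If $f(x)$ is attained at an index $j$ with $x_j=1$, then $f(x)\le4g\Lambda$.*

*Proof.* Take $\alpha^0=x$, any $\lambda>\max(f(x),0)$, and $\lambda_{\max}=\gamma^n\lambda$ with $n$ large enough that $\lambda_{\max}\ge\|Mx\|_\infty$. Then $\alpha_0=\dots=\alpha_n=0$ and $\alpha_{n+1}=\rho(Mx-\lambda/\gamma)$. By (2), $\|x\|\le\Lambda\sqrt{|S|}\lambda$, and $(Mx)_j\le\lambda/\gamma$ outside $S$. Letting $\lambda$ decrease proves $f(x)>0$, (a) and (b).

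The upper bound in (c) follows from (b) with $x=\delta_j$. For the lower bound, let $M_{ij}=-b<0$ and $M_{ji}=a$. We first show that $ab\le1$. Suppose not, and run (1) with $\alpha^0=\delta_i+\delta_j$. Let $u_n\in\mathbb R^2$ be the restriction of $(\alpha^0-\alpha_n)/\lambda_n$ to $\{i,j\}$, which is bounded by (2). Since $\alpha_n\to\alpha^0$, there is a last index $n_0$ at which $\alpha_n(i)$ or $\alpha_n(j)$ vanishes. For $n\ge n_0$,

$$u_{n+1}=\mathbf 1+\gamma\begin{pmatrix}0&b\\-a&0\end{pmatrix}u_n .$$

This map has a unique fixed point $u^*$, independent of $\lambda_{\max}$, and two steps multiply $u_n-u^*$ by $-\gamma^2ab$. Boundedness forces $u_{n_0}=u^*$. One coordinate of $u_{n_0}$ equals $\gamma^{n_0}/\lambda_{\max}$, so $\lambda_{\max}$ belongs to a countable set. This is a contradiction, since every large $\lambda_{\max}$ is allowed. Hence $ab\le1$.

For $x=b\delta_i+\delta_j$ we now have $(Mx)_i=0$ and $(Mx)_j=1+ab\le2$. By (a) and (b), $b\le2\sqrt2\Lambda\le3\Lambda$.

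For (d), choose $S$ of size at most $s$ which maximizes $f(\mathbf 1_S)$, and $j\in S$ where this value is attained. By (b),

$$f(\mathbf 1_S)=1+(M\mathbf 1_{S\setminus\{j\}})_j\le1+f(\mathbf 1_S)/\gamma .$$

For (e), properties (b) and (c) give

$$f(x)=1+(M(x-\delta_j))_j\le1+(f(x)+3\Lambda)/\gamma,$$

so $f(x)\le g(1+3\Lambda)\le4g\Lambda$. $\blacksquare$

The rest of the proof uses only (a)–(e), the unit diagonal of $M$, and $\operatorname{rank}M\le d$. These properties pass to principal submatrices, because $f(x)$ is attained on the support of $x$. We may therefore take $p=8d$. Inequality (5) is trivial for $s=1$ or bounded $d$, and selectivity is preserved when $s$ decreases. After adjusting $C_\gamma$, we may thus assume $2\le s\le d/2$.

**Step 1: most rows have a small $\ell^1$ norm.** Let $k=\lfloor s/2\rfloor$ and $\tau=6g\Lambda^2$. We claim that if $|S|\le k$, then at most $s$ indices $i$ satisfy

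$$(M\mathbf 1_S)_i\le-g\tau.\tag{7}$$

Otherwise there is a set $T$ of $k$ such indices disjoint from $S$. For $x=\tau\mathbf 1_T+\mathbf 1_S$, property (d) gives $Mx\le0$ on $T$. So $f(x)$ is attained in $S$, and (e) gives $f(x)\le4g\Lambda$. Then (a) yields $\tau\sqrt k\le4g\Lambda^2\sqrt{2k}$, which is false.

Let $S$ contain each index independently with probability $\epsilon=k/(4p)$, so that $\Pr(|S|>k)\le1/4$. Let $N_i=\sum_j\rho(-M_{ij})$, and consider a row with $\epsilon N_i\ge8g\tau$. The sum $\sum_{j\in S}\rho(-M_{ij})$ has mean $\epsilon N_i$ and, by (c), variance at most $3\Lambda\epsilon N_i$. By Chebyshev's inequality it is at least $4g\tau$ with probability at least $3/4$. When $|S|\le k$, the positive entries contribute at most $g$, by (d).

With probability at least $1/2$, we thus have both $|S|\le k$ and (7). By the claim, there are at most $2s\le d$ such rows. Every other row has $\ell^1$ norm at most

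$$R_0=8g\tau/\epsilon+g\lceil p/s\rceil\le C\Lambda^2d/s .$$

We restrict $M$ to a principal submatrix indexed by $7d$ of these other rows, and set $R=2^{20}gR_0$.

**Step 2: reduction to a nearly monotone matrix.** Fix $j$, and define the compact convex sets

$$\mathcal X=\{x\ge0:\ x_j=0,\ \|x\|\le1\},\qquad\mathcal Q=\{q\ge0:\ q_j=0,\ \|q\|_1\le1/\gamma\}.$$

For $x\in\mathcal X$, let $x'$ keep its $s$ largest entries. Then $\|x-x'\|_\infty\le s^{-1/2}$, so $\|M(x-x')\|_\infty\le R_0/\sqrt s$. By (b), some $q\in\mathcal Q$ satisfies $(\delta_j-q)^\top Mx'\le0$. Indeed, take $q=\delta_i/\gamma$ where $i$ attains $f(x')$, or $q=0$ if $x'=0$. For this $q$,

$$(\delta_j-q)^\top Mx\le2R_0/\sqrt s .$$

By von Neumann's minimax theorem, a single $q\in\mathcal Q$ satisfies this inequality for all $x\in\mathcal X$. Let it be row $j$ of a matrix $Q$.

In each row of $(I-Q)M$, the positive off-diagonal entries then have Euclidean norm at most $2R_0/\sqrt s$. By (c), the diagonal entries lie in $[1/g,4\Lambda]$. Dividing each row by its diagonal entry gives a matrix $Y$ with the following properties:

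- It has unit diagonal and rank at most $d$.
- Each row has $\ell^1$ norm at most $R$.
- The positive off-diagonal entries of each row have Euclidean norm at most $R/\sqrt s$.

Moreover, $(I-Q)^{-1}$ is nonnegative with row sums at most $g$, so

$$Yx\le2\cdot\mathbf 1\quad\Longrightarrow\quad f(x)\le8g\Lambda.\tag{8}$$

If $s<R^{14}$, then $\log d\le\log(d/s)+14\log R$, which implies (5). We now assume $s\ge R^{14}$.

**Step 3: low rank forces amplification.** In the last two steps, $B$ denotes the matrix with $B_{ij}=-Y_{ij}$ if $Y_{ij}\le-R^{-7}$, and $B_{ij}=0$ otherwise. Each of its rows has sum at most $R$, and at most $R^8$ nonzero entries. We claim that the matrix $F$ with entries $F_{ij}=B_{ij}^2$ has spectral radius at least $5/4$.

Write $Y=I-B+E$. Each row of $E$ has squared norm at most $R^2/s+R^{-6}\le2R^{-6}$. Denoting singular values in decreasing order by $\sigma_i$, we get

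$$\sigma_{2d+1}(I-B)\le\sigma_{d+1}(Y)+\sigma_{d+1}(E)\le\|E\|_{\rm Frob}/\sqrt d\le4R^{-3}.$$

Since $\|I-B\|_{\rm Frob}^2\le7dR^2$, the inequality of arithmetic and geometric means gives $\prod_{i\le2d}\sigma_i(I-B)\le(3.5R^2)^d$.

Let $z_1,\dots,z_{7d}$ be the eigenvalues of $I-B$, by decreasing modulus. Weyl's inequality $\prod_{i\le3d}|z_i|\le\prod_{i\le3d}\sigma_i(I-B)$ (Horn & Johnson, 1991) gives $|z_{3d}|^3\le14/R$, so $|z_{3d}|\le1/40$. As the trace is $7d$, it follows that $\sum_{i\le3d}|z_i|\ge6.9d$, and hence $\sum_i|z_i|^2\ge15.87d$. The eigenvalues $1-z_i$ of $B$ thus satisfy

$$\sum_i|1-z_i|^2=\sum_i|z_i|^2-7d\ge8.87d.\tag{9}$$

If the spectral radius of $F$ were below $5/4$, the positive vector $\psi=\sum_{k\ge0}(4F/5)^k\mathbf 1$ would satisfy $F\psi\le\frac54\psi$. The matrix with entries $B_{ij}\sqrt{\psi_j/\psi_i}$ is similar to $B$, and its squared Frobenius norm would be at most $\frac54\cdot7d=8.75d$. By Schur's inequality, this squared norm bounds the sum of squared moduli of the eigenvalues. This contradicts (9) and proves the claim.

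**Step 4: a support with a large error.** Let $\ell=\lfloor\log s/(14\log R)\rfloor\ge1$. By Step 3, some row $v$ of $F^\ell$ has sum at least $(5/4)^\ell$. Consider the walks $v=i_0,i_1,\dots,i_\ell$ whose weight $\prod_jB_{i_{j-1}i_j}$ is nonzero. There are $N\le R^{8\ell}$ of them, and their weights $\pi_1\ge\dots\ge\pi_N$ satisfy $\sum_k\pi_k^2\ge(5/4)^\ell$.

Fix $k\le N$, and let $T$ be the set of indices visited by the first $k$ walks. Then $|T|\le2\ell k\le R^{9\ell}\le s$. Define $x=\sum_{j=0}^\ell B_T^j\mathbf 1$ on $T$, and $x=0$ elsewhere. It satisfies

$$x_v\ge k\pi_k,\qquad(I-B)x\le\mathbf 1,\qquad\|x\|\le2R^\ell\sqrt{|T|}\le2R^{5.5\ell}.$$

The positive entries of $E$ are the positive off-diagonal entries of $Y$. Since $\sqrt s\ge R^{7\ell}$, each coordinate of $Ex$ is at most $R\|x\|/\sqrt s\le1$. So $Yx\le2\cdot\mathbf 1$, and (8) together with (a) gives

$$k\pi_k\le\|x\|\le8g\Lambda^2\sqrt{2\ell k}.$$

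Thus $\pi_k^2\le128g^2\Lambda^4\ell/k$. Summing over $k$,

$$(5/4)^\ell\le128g^2\Lambda^4\,\ell\,(1+\log N)\le C\Lambda^4\log^2d .$$

Hence $\ell\le C\log(\Lambda\log d)$. Since $\log d\le\log(d/s)+14(\ell+1)\log R$ and $R\le C\Lambda^2d/s$, this proves (5). $\blacksquare$

### A.4 Proof of Corollary 4.1

For the lower bound, apply Theorem 3.1 with

$$h=\Big\lfloor\frac{\log\big((\Lambda-1)\sqrt{\log d}\big)}{3\log A}\Big\rfloor .$$

This integer is of order $\log(\Lambda\log d)$. It is admissible if $d$ is large and $c$ is small.

For the upper bound, (5) gives

$$\log\frac ds\ge\frac{\log d}{C_\gamma\log(\Lambda\log d)}-\log(2\Lambda).$$

If $c$ is small and $d$ is large, the last term is at most half of the preceding one.

For the final statement, let $X=2\Lambda d/s\ge\Lambda$. Then (5) gives $\log d\le C_\gamma(\log X+\log\log d)\log X$, so $\log X=\Omega(\sqrt{\log d})$. Theorem 3.1 with the largest admissible $h$ achieves $\log X=O(\sqrt{\log d})$. $\blacksquare$

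### A.5 Proof of Proposition 4.1

We may assume $s\ge2$. The proof of Lemma A.3(a) now gives $\|x\|_\infty\le\Lambda f(x)$.

Fix a row $i$ of $M$, and a nonempty set $S$ of at most $s-1$ indices where this row is negative. Let $\tau=\sum_{j\in S}|M_{ij}|$ and $x=\tau\delta_i+\mathbf 1_S$. Since $(Mx)_i=0$, the maximum $f(x)$ is attained in $S$. Lemma A.3(e) gives $\tau\le\Lambda f(x)\le4g\Lambda^2$.

Together with Lemma A.3(d), this shows that any $s-1$ entries of a row have absolute sum at most $\Lambda'$. Each row thus has squared norm at most $\Lambda'^2+p\Lambda'^2/(s-1)^2$. On the other hand, $\|M\|_{\rm Frob}^2\ge(\operatorname{tr}M)^2/d=p^2/d$. If $p\ge2\Lambda'^2d$, these two bounds give $(s-1)^2\le2\Lambda'^2d$. $\blacksquare$
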